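# Counting the Useful Iterations of Approximate Incremental SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that examples are drawn independently from a fixed distribution and that an incremental SVM performs $K$ random dual coordinate ascent iterations after each of them. Most of these iterations change nothing, and with a gradient cache only the others are expensive. For data with a continuous density in $\mathbb R^d$, we show that the long-run number of useful iterations per example is $K^{p/(1+p)+o(1)}$, where $p\in(1,2)$ is determined by the directions of the examples near the margin. The running classifier has primal suboptimality $K^{-2/(1+p)+o(1)}$, whereas the dual suboptimality is $K^{-1+o(1)}$. The exponent is not universal: every value of $p$ in $(1,2)$ occurs.

## 1 Introduction

An approximate incremental SVM follows the optimum of a growing training set by revisiting a few old examples whenever a new one arrives [Bordes et al., 2005]. Usunier et al. [2010] proved that $K$ random coordinate ascent iterations per example give average accuracy $O(K^{-1/2})$. They also observed that, when gradients are cached, the cost is governed by the *useful* iterations, namely those that change a coefficient. Almost all coefficients of an exact solution lie at a bound [Steinwart, 2004], so they argued that useful iterations become rare as the training set grows and the algorithm converges.

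In this paper, we ask how many useful iterations there are. When $K$ is a large constant, they remain a positive fraction of all iterations forever, and this fraction is a power of $K$ that depends on the geometry of the data. The cause is a cascade. A new example displaces the classifier, and old examples near the margin pull it back by leaving their bounds. When they are revisited they return to their bounds, which causes smaller displacements, and so on. We identify the exponent of this cascade and prove upper and lower bounds with matching exponents, for both the cost and the accuracy.

The closest analyses concern a fixed training set. There, dual coordinate ascent converges linearly [Hsieh et al., 2008], benefits from having few examples near the margin [Shalev-Shwartz and Zhang, 2013], and identifies the active bounds in finite time under nondegeneracy conditions [Nutini et al., 2022]. Gladin and Ibodova [2026] give a two-coordinate example in which a coefficient approaches its bound by many equal steps, an effect that also enters our cascade. Guarantees for growing training sets are known for smooth strongly convex losses [Daneshmand et al., 2016, Mavrothalassitis et al., 2024]. We know of no earlier result that counts the useful iterations of an incremental SVM or determines its rate on a given distribution.

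We first rewrite the algorithms in convenient coordinates and define the exponent. We then prove the bounds, and finally determine the range of the exponent and the resulting costs.

## 2 Setup

Let $z_i=y_ix_i\in\mathbb R^d$ with $d\ge2$, and fix $C>0$. The primal and dual objectives on the first $t$ examples are

$$P_t(w)=\tfrac12\|w\|^2+C\sum_{i\le t}[1-\langle w,z_i\rangle]_+,\qquad D_t(\alpha)=\sum_{i\le t}\alpha_i-\tfrac12\|w(\alpha)\|^2,$$

where $\alpha\in[0,C]^t$ and $w(\alpha)=\sum_i\alpha_iz_i$. Their common optimal value is $P_t^*$.

A *step* maximizes $D_t$ exactly in one coordinate. Round $t$ consists of an *arrival* followed by $K$ *iterations*. The arrival sets $\alpha_t=0$, and each iteration is a step on an index drawn uniformly from $\{1,\dots,t\}$. This is Algorithm 1 of Usunier et al. [2010]. In their Algorithm 2, the arrival also includes one step on $\alpha_t$. Our results hold for both.

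**Assumption.** The $z_i$ are independent, with a continuous density $f$ supported in a compact subset of $\{0<\|z\|\le1\}$. The risk $L(w)=\mathbb E[1-\langle w,z\rangle]_+$ has a minimizer $w^*$, and $f$ is not identically zero on the hyperplane $\langle w^*,z\rangle=1$.

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that never depend on $K$, on $t$, or on the scale $R$ introduced later. The letters $c$ and $A$ denote such constants. In the proofs, $o(\cdot)$ refers to $t\to\infty$ with $K$ and $R$ fixed, and all asymptotic statements hold almost surely.

### 2.1 Coordinates Centered at the Optimum

Put $v=w(\alpha)-w^*$ and $g_i=1-\langle w^*,z_i\rangle$. Example $i$ has a *normal*, a *slack* and a *defect*:

$$n_i=\operatorname{sign}(g_i)\frac{z_i}{\|z_i\|},\qquad \sigma_i=\frac{|g_i|}{\|z_i\|},\qquad b_i=\big|\alpha_i-C\,\mathbb 1\{g_i>0\}\big|\,\|z_i\|.$$

Slacks are bounded, and $b_i\in[0,\ell_i]$, where $\ell_i=C\|z_i\|\ge\ell_{\min}>0$. Dropping the index and writing $m=\langle v,n\rangle$, a step reads

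$$\Delta=\max\big(-b,\min(\ell-b,\;m-\sigma)\big),\qquad b\leftarrow b+\Delta,\qquad v\leftarrow v-\Delta n. \tag{1}$$

It is useful when $\Delta\neq0$. It increases the dual by $\gamma=(m-\sigma)\Delta-\Delta^2/2\ge\Delta^2/2$, and

$$\|v-\Delta n\|^2-\|v\|^2+2\sigma\Delta=-2\gamma. \tag{2}$$

Expanding the square also gives

$$H:=P_t(w^*)-D_t(\alpha)=\tfrac12\|v\|^2+\sum_i\sigma_ib_i. \tag{3}$$

The pair $(n,\sigma)$ has the continuous, compactly supported density

$$\chi(n,\sigma)=f\Big(\frac{n}{\langle w^*,n\rangle+\sigma}\Big)\,\big|\langle w^*,n\rangle+\sigma\big|^{-d-1}.$$

We call $\rho(n)=\chi(n,0)$ the *margin density*. It is an even, nonzero function on the unit sphere. Since $\nabla L(w^*)=-\mathbb E[z\mathbb 1\{g>0\}]=0$,

$$L(w^*+v)-L(w^*)=\mathbb E\big[\|z\|\,[m-\sigma]_+\big]\asymp\min(\|v\|,\|v\|^2). \tag{4}$$

### 2.2 Long Streams

Let $\hat{\mathbb E}$ denote the average over $i\le t$, which is also the expectation over the next random index. By the uniform law of large numbers, $\hat{\mathbb E}$ converges to $\mathbb E$ uniformly over bounded equicontinuous families of functions of the data. The same holds for events defined by a bounded number of linear inequalities in $(n,\sigma)$, with or without a fixed bounded weight.

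Since $D_t\ge0$, we have $\|w\|^2\le2Ct$. Applying the uniform law to the losses divided by $1+\|v\|$, and using (4), gives $P_t(w^*)-P_t^*=o(t)$ and

$$\frac{P_t(w)-P_t^*}{Ct}=L(w)-L(w^*)+o(1)(1+\|v\|). \tag{5}$$

The defects are balanced:

$$\hat{\mathbb E}[bn]=C\,\hat{\mathbb E}[z\mathbb 1\{g>0\}]-w/t=o(1). \tag{6}$$

Lemma 1 of Usunier et al. [2010] states that $(P_t(w)-D_t(\alpha))/(Ct)\le(2\hat{\mathbb E}\gamma)^{1/2}+\hat{\mathbb E}\gamma/C$. With (4) and (5), it shows that for each $a>0$ and all large $t$,

$$\|v\|\,\mathbb 1\{\|v\|\ge a\}\lesssim_a\hat{\mathbb E}\gamma. \tag{7}$$

Number the iterations consecutively, and let $v_k$ be the state at the start of iteration $k$. The gains of the first $t$ rounds total at most $Ct$. Hence $\sum_kk^{-3/2}\hat{\mathbb E}\gamma_k$ has finite expectation. By (7) and $\|v_k\|\lesssim\sqrt k$, the series $\sum_k(1+\|v_k\|)^2/k^2$ converges. The martingale law of large numbers therefore lets us replace a sum of increments of size $O(1+\|v_k\|)$ by the sum of their conditional means, with error $o(t)$. We do so without further comment. In particular, for large $T$,

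$$\sum_{k\le KT}\|v_k\|\,\mathbb 1\{\|v_k\|\ge a\}\lesssim_aT. \tag{8}$$

A step increases $\|w\|^2=2\sum_i\alpha_i-2D_t$ by at most $2C$. A value $\|w\|^2\ge\epsilon t$ would thus be preceded by $\Omega(t)$ iterations with $\|v\|=\Omega(\sqrt t)$, contradicting (8) for large $t$. So $\|v\|^2=o(t)$, and (3) gives

$$\frac{P_t^*-D_t(\alpha)}{Ct}=\frac{\hat{\mathbb E}[\sigma b]}{C}+o(1). \tag{9}$$

## 3 Cascade Lemma

Two special cases of (1) drive the cascade. If $b=0$, $\sigma<m$ and $v$ is small, the example shortens $v$ and acquires the defect $m-\sigma$. If $v=0$, the example gives up $r=\min(b,\sigma)$ and creates the displacement $rn$. A defect is thus returned in installments of size at most $\sigma$. For $q\in[1,2]$, the sum of their $q$-th powers is

$$\psi_q(b,\sigma)=j\sigma^q+(b-j\sigma)^q,\qquad j=\lfloor b/\sigma\rfloor.$$

We have $\psi_q(b,\sigma)=r^q+\psi_q(b-r,\sigma)\le\sigma^{q-1}b$, and $\psi_q$ is $q\sigma^{q-1}$-Lipschitz in $b$.

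Let $F$ be an even continuous function on the sphere, extended to be homogeneous of degree $q$. We compare a displacement with its successors through

$$\mathcal T_qF(v)=\int\!\!\int_0^{[m]_+}\Big(F\big(v-(m-\sigma)n\big)+F(n)\,\psi_q(m-\sigma,\sigma)-F(v)\Big)\,d\sigma\,\rho(n)\,dn .$$

This function is homogeneous of degree $1+q$. The next lemma locates the degree at which the cascade neither grows nor shrinks.

**Lemma 1** *For every nonzero, even, continuous $\rho\ge0$, there is a unique $p\in(1,2)$ with the following properties for $q\in[1,2]$.*

1. *If $q>p$, some smooth even $F>0$ has $\mathcal T_qF<0$ on the sphere. If $q<p$, some such $F$ has $\mathcal T_qF>0$.*
2. *If a continuous even $F>0$ has $\mathcal T_qF<0$ on the sphere, then $p\le q$. If it has $\mathcal T_qF>0$, then $p\ge q$.*

The number $p$ is the analogue of the Malthusian exponent of a fragmentation process [Bertoin, 2006]. It does not depend on $C$.

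*Proof:* On the sphere, write $\mathcal T_qF=Z\cdot(\mathcal A_qF+\mathcal B_qF-F)$. Here $Z(v)=\int[m]_+\rho\,dn>0$, the operator $\mathcal A_q$ comes from the first term of the integrand, and

$$\mathcal B_qF(v)=\frac{\tau_q}{Z(v)}\int[m]_+^{1+q}F(n)\rho(n)\,dn,\qquad \tau_q=\int_0^1\psi_q(1-\sigma,\sigma)\,d\sigma.$$

Both operators are positive on the space of even continuous functions, and $\mathcal B_q$ is compact. Since $\|v-(m-\sigma)n\|^2=1-m^2+\sigma^2<1$ for $\sigma<m$, we have $\|\mathcal A_q\|<1$. Thus $\mathcal M_q=(I-\mathcal A_q)^{-1}\mathcal B_q$ is compact and positive. Its spectral radius $\lambda(q)$ is positive because $\mathcal M_q1>0$.

By the theorem of Krein and Rutman [1948], such an operator has a nonzero eigenfunction $F\ge0$ with eigenvalue $\lambda(q)$. Then $F\rho$ is even and nonzero, so $\mathcal B_qF>0$ and $F>0$ everywhere. Moreover,

$$\mathcal T_qF=(1-1/\lambda(q))\,Z\,\mathcal B_qF,$$

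and a strict sign survives smoothing $F$. Conversely, if $F>0$ and $\mathcal T_qF<0$, then $\mathcal M_qF<F$, so $\lambda(q)<1$. Likewise $\mathcal T_qF>0$ implies $\lambda(q)>1$.

For $q'>q$ we have $\mathcal A_{q'}\le\mathcal A_q$ and $\mathcal B_{q'}\le(\tau_{q'}/\tau_q)\mathcal B_q$, with $\tau_{q'}<\tau_q$. So $\lambda$ is strictly decreasing, and we take $p=\inf\{q:\lambda(q)<1\}$.

It remains to check that $1<p<2$. The triangle inequality, which is strict for $n\ne v$, gives $\mathcal T_11>0$. Identity (2) and $\psi_2(b,\sigma)\le\sigma b$ give $\mathcal T_21<0$. Both signs persist for nearby $q$. $\square$

## 4 Analysis of the Algorithms

For a quantity $Y_k$ attached to iteration $k$, let $\mathrm{Av}^-Y$ and $\mathrm{Av}^+Y$ be the lower and upper limits of $\frac1{KT}\sum_{k\le KT}Y_k$ as $T\to\infty$. We say that $Y$ has *exponent* $s$ if, for every $\epsilon>0$ and all sufficiently large $K$, almost surely

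$$K^{-s-\epsilon}\le\mathrm{Av}^-Y\le\mathrm{Av}^+Y\le K^{-s+\epsilon}.$$

**Theorem 2** *Under the assumption of section 2, let $p$ be given by lemma 1. For both algorithms and every $C>0$:*

1. *the indicator that an iteration is useful has exponent $1/(1+p)$;*
2. *the primal suboptimality $(P_t(w(\alpha))-P_t^*)/(Ct)$ has exponent $2/(1+p)$;*
3. *the dual suboptimality $(P_t^*-D_t(\alpha))/(Ct)$ has exponent $1$.*

Informally, each arrival causes about $R^{-p}$ displacements of size $R$, and each takes about $1/R$ iterations to absorb. They begin to overlap when $R^{-1-p}\approx K$. The cascade ends at this scale, where a fraction about $R$ of the iterations is useful. The rest of this section proves the theorem.

### 4.1 The Analysis Technique

We use potentials $\Phi=F(v)+\sum_i\Psi(b_i)$, where $\Psi$ may also depend on the normal and slack of the example. A step changes $\Phi$ by

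$$\Gamma(v,b)=F(v-\Delta n)-F(v)+\Psi(b+\Delta)-\Psi(b).$$

By (2), the *energy pair* $(\|v\|^2,2\sigma b)$ has $\Gamma=-2\gamma$. For a function $F_q$ from lemma 1, the *cascade pair* $(F_q(v),F_q(n)\psi_q(b,\sigma))$ has $\Gamma(0,b)=0$. By continuity of $\chi$, it also satisfies

$$\big(\mathbb E\,\Gamma(v,0)-\mathcal T_qF_q(v)\big)/\|v\|^{1+q}\to0\quad\text{as }v\to0. \tag{10}$$

The following lemma reduces a general step to the two special cases.

**Lemma 3** *Let $q\in(1,2)$ and $F(0)=\Psi(0)=0$. Assume that $|F(x)-F(y)|\le\Lambda\max(\|x\|,\|y\|)^{q-1}\|x-y\|$ and that $\Psi$ is $\Lambda\sigma^{q-1}$-Lipschitz. Then*

$$|\Gamma(v,b)-\Gamma(v,0)-\Gamma(0,b)|\lesssim\Lambda\|v\|^{q-1}\min(b,\sigma+\|v\|).$$

*Proof:* Let $\Delta$, $\Delta'$ and $-r$ be the three steps. By (1), $0\le\Delta'\le\|v\|$, $|\Delta-\Delta'|\le b$ and $|\Delta+r|\le\|v\|$. The quantity to bound is

$$\big[F(v-\Delta n)-F(v-\Delta'n)-F(rn)\big]+\big[\Psi(b+\Delta)-\Psi(\Delta')-\Psi(b-r)\big].$$

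If $\sigma\ge2\max(b,\|v\|)$, all arguments of $\Psi$ vanish. For the second bracket we may therefore assume $\sigma<2\max(b,\|v\|)$.

1. If $b\le\|v\|$, compare the first two terms in each bracket and bound the third separately. This gives $O(\Lambda\|v\|^{q-1}b)$.
2. If $b>\|v\|$, compare the first and third terms and bound the second separately, using $\sigma\le2r$ in the second bracket. This gives $O(\Lambda\|v\|(r+\|v\|)^{q-1})$, which is $O(\Lambda\|v\|^{q-1}(r+\|v\|))$. Finally, $r+\|v\|\le2\min(b,\sigma+\|v\|)$. $\square$

### 4.2 Upper Bounds

Fix $q\in(p,2)$ and $\delta\in(0,1/4)$. For a scale $R>0$, define

$$\omega=\min(1,R/\sigma)^{2-q},\qquad S_R=\hat{\mathbb E}[\omega\sigma b],\qquad G(v)=R^{2-q}\min(\|v\|,\|v\|^{1+q})\,\mathbb 1\{\|v\|\ge\delta R\}.$$

The weight $\omega\sigma=\min(\sigma,R^{2-q}\sigma^{q-1})$ is nondecreasing in $\sigma$ and in $R$. Since slacks have a bounded density, $\hat{\mathbb E}\omega\lesssim R^{2-q}$ for large $t$. For the same reason, if $S_R\le\theta^3$ for a fixed $\theta\le R$, then for large $t$

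$$\hat{\mathbb E}[b\,\mathbb 1\{\sigma>\theta\}]\le\theta^2,\qquad\hat{\mathbb E}\min(b,\sigma+\|v\|)\lesssim\theta(\theta+\|v\|). \tag{11}$$

Take $F_q$ with $\mathcal T_qF_q<0$ and set $\Psi_q(b)=F_q(n)\psi_q(b,\sigma)+\eta\sigma^{q-1}b$. By (10), we can choose small $\eta\in(0,1)$ and $a\le\min(1,\ell_{\min})$ so that, for $\|v\|\le a$, the pair $(F_q,\Psi_q)$ has $\mathbb E\Gamma(v,0)\le-c\|v\|^{1+q}$ and the energy pair has $\mathbb E\Gamma(v,0)\le-c\|v\|^3$. We combine them:

$$F(v)=\min\big(\|v\|^2,R^{2-q}F_q(v)\big),\qquad\Psi(b)=\min\big(2\sigma b,R^{2-q}\Psi_q(b)\big).$$

Then $\Psi(b)\asymp\omega\sigma b$. At nonzero arguments, the first branches are active only when $\|v\|\lesssim R$ and $\sigma\lesssim R$, respectively. So lemma 3 applies with $\Lambda\lesssim R^{2-q}$.

If $F$ and $\Psi$ are on the same branch before a step, then $\Gamma$ is at most the change computed on that branch. A zero argument lies on both branches. In particular, $\Gamma(0,b)\le-\eta\,\omega\sigma r$.

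**Lemma 4** *There is $\kappa\in(0,1]$ such that, for every $R>0$ and all large $t$, the condition $S_R\le(\kappa R)^3$ implies*

$$\hat{\mathbb E}\Gamma\le-c\big(\hat{\mathbb E}[\omega\gamma]+G(v)\big)+AR^{2-q}\,\hat{\mathbb E}\gamma.$$

*Proof:* By (1), $\gamma\le4\sigma r$ if $\sigma\ge\|v\|$, and $\gamma\le2\|v\|^2$ otherwise. Let $\eta_1<\delta$ be a small constant. We consider three cases.

1. *$\|v\|\le\min(a,\eta_1R)$.* Then $F(v)=\|v\|^2$ and $G(v)=0$. If $\Psi(b)=2\sigma b$, we have $\Gamma\le-2\gamma$. Otherwise $\sigma\ge(\eta/2)^{1/(2-q)}R\ge\|v\|$, so $\Gamma(v,0)=0$ and $\Gamma(0,b)\le-\eta R^{2-q}\sigma^{q-1}r$. The error in lemma 3 is $O(R^{2-q}\|v\|^{q-1}r)$. For small $\eta_1$ it is at most half of this decrease, so $\Gamma\le-c\,\omega\gamma$.

2. *$\eta_1R<\|v\|\le a$.* Whichever branch is active at $v$, the uniform law gives $\hat{\mathbb E}\Gamma(v,0)\le-cR^{2-q}\|v\|^{1+q}$. For $\kappa\le\eta_1$, (11) with $\theta=\kappa R$ bounds the mean error in lemma 3 by $O(\kappa/\eta_1)R^{2-q}\|v\|^{1+q}$. For small $\kappa$, therefore,
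$$\hat{\mathbb E}\Gamma\le-c\big(R^{2-q}\|v\|^{1+q}+\hat{\mathbb E}[\omega\sigma r]\big).$$
The bracket dominates $G(v)$. Up to a constant it also dominates $\hat{\mathbb E}[\omega\gamma]$, because $\hat{\mathbb E}[\omega\mathbb 1\{\sigma<\|v\|\}]\lesssim R^{2-q}\|v\|^{q-1}$.

3. *$\|v\|>a$.* Steps are bounded, so each of $\hat{\mathbb E}\Gamma$, $\hat{\mathbb E}[\omega\gamma]$ and $G(v)$ is $O(R^{2-q}\|v\|)$. We conclude by (7). $\square$

Choose a constant $R_0$ such that $\sigma b\le(\kappa R_0)^3$ always. The condition of lemma 4 then holds at $R_0$. The next lemma allows us to lower the scale. Its proof combines the usual distance potential of coordinate descent [Nesterov, 2012] with the device of Shamir and Zhang [2013] of comparing with earlier iterates.

**Lemma 5** *Let $K$ exceed a suitable constant and let $R\le R_0$. If $S_R\le(\kappa R)^3$ at all sufficiently late iterations, then $\mathrm{Av}^+G\lesssim R^{2-q}/K$, and $S_R\lesssim R^{2-q}K^{4\delta-1}$ at all sufficiently late iterations.*

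*Proof:* Put $\varphi=R^{2-q}/K$ and $U=tS_R\lesssim R^{2-q}t$. Consider iterations $j\le k$ in rounds between $T/2$ and $T$. Give an iteration $l$ of round $t_l$ the duration $1/t_l$, and let $x=\sum_{j\le l<k}1/t_l$. At most $xT/K+1$ arrivals occur between $j$ and $k$.

The energy $H$ falls by $\gamma$ at each step and rises by $O(1)$ at each arrival. Since $R^{2-q}H\lesssim U+o(T)$, we get

$$R^{2-q}\sum_{j\le l<k}\hat{\mathbb E}\gamma_l\lesssim U_j+\varphi xT+o(T).$$

By (7), an arrival raises $\Phi$ by $O(R^{2-q}(1+\hat{\mathbb E}\gamma))$, with $\hat{\mathbb E}\gamma$ evaluated at the next iteration. Also $U\lesssim\Phi\lesssim U+o(T)$. Summing lemma 4 gives

$$U_k+\sum_{j\le l<k}\big(\hat{\mathbb E}[\omega\gamma_l]+G(v_l)\big)\lesssim U_j+\varphi xT+o(T). \tag{12}$$

Applied to dyadic ranges of rounds, this proves the bound on $\mathrm{Av}^+G$.

Now let $\beta_i$ be the defect of example $i$ at iteration $j$, or zero if it arrives later, and let $Q=\frac12\sum_i\omega_i(b_i-\beta_i)^2$. Since $b+\Delta$ is the projection of $b+m-\sigma$ onto $[0,\ell]$,

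$$\tfrac12(b+\Delta-\beta)^2-\tfrac12(b-\beta)^2\le(m-\sigma)(b-\beta)+\gamma.$$

By (6), $\hat{\mathbb E}[m(b-\beta)]=o(1)\|v\|$. Moreover, $\omega<1$ implies $\omega\sigma\ge R$. So the mean change of $Q$ at iteration $l$ is at most

$$-\frac{U_l-U_j}{t_l}+\frac{\|v_l\|}{R}\cdot\frac{U_l+U_j}{t_l}+\hat{\mathbb E}[\omega\gamma_l]+o(1)\|v_l\|.$$

The second term is at most $\delta(U_l+U_j)/t_l$ when $\|v_l\|<\delta R$. Otherwise it is at most $2R^2\|v_l\|\lesssim G(v_l)$. Arrivals add $O(\varphi xT)+o(T)$ to $Q$.

The increments of $Q$ are bounded, so Azuma's inequality and a union bound make the martingale error $o(T)$ uniformly in $j$ and $k$. Summing, with $Q_j=0\le Q_k$, and using (8) and (12), we obtain

$$(1-\delta)\sum_{j\le l<k}\frac{U_l}{t_l}\le\big((1+\delta)x+A\big)U_j+A\varphi xT+o(T). \tag{13}$$

Fix $k$ in round $T$, and let $X\asymp K$ be the duration from round $\lceil T/2\rceil$ to $k$. Let $u(x)$ be the value of $U/T$ a duration $x$ before $k$, and put $I(x)=\int_0^xu$. The same computation over the whole range with $\beta=0$, where initially $Q\lesssim R^{2-q}T$, gives $I(X)\lesssim\varphi X$.

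Set $x_0=A/\delta$, with $A$ from (13), and $\nu=1/(1+4\delta)$. For $x\in[x_0,X]$ and large $T$, (13) gives $\nu I(x)\le xI'(x)+O(\varphi x)$ almost everywhere. Equivalently, $(x^{-\nu}I)'\ge-O(\varphi x^{-\nu})$. Integrating from $x_0$ to $X$ yields

$$I(x_0)\lesssim\varphi X^{1-\nu}\lesssim\varphi K^{4\delta}.$$

Some iteration $j$ within duration $x_0+o(1)$ of $k$ therefore has $U_j\lesssim\varphi K^{4\delta}T$. By (12), the same bound holds for $U_k$. $\square$

Since $S_{R/2}\le S_R$, the hypothesis of lemma 5 passes from $R$ to $R/2$ as long as $AR^{2-q}K^{4\delta-1}\le(\kappa R/2)^3$. Starting from $R_0$, it therefore holds at a scale

$$R\asymp K^{-(1-4\delta)/(1+q)}, \tag{14}$$

which we fix from now on. Lemma 5 at $R_0$ gives the first of the following bounds for large $t$. The second follows by splitting at $\sigma=K^{2\delta-1/2}$:

$$\hat{\mathbb E}[\sigma b]\lesssim K^{4\delta-1},\qquad\hat{\mathbb E}b\lesssim K^{2\delta-1/2}. \tag{15}$$

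As $1/K\lesssim R^{1+q}$, the bound on $\mathrm{Av}^+G$ gives

$$\mathrm{Av}^+\|v\|\lesssim R,\qquad\mathrm{Av}^+\min(\|v\|,\|v\|^2)\lesssim R^2. \tag{16}$$

Useful iterations are of three kinds.

1. Those with $\sigma\le\max(R,2\|v\|)$ have frequency $O(R)$ by (16). They include all iterations that increase a defect.
2. Those with larger $\sigma$ and $b>R/2$ have frequency $O(R)$ by (11) with $\theta=R$.
3. The others reset a positive defect to zero. Each can be charged to a distinct earlier arrival or increase, so their frequency is $O(R+1/K)=O(R)$.

Taking $q$ close to $p$ and $\delta$ close to zero, and using (4), (5) and (9), proves the three upper bounds of theorem 2.

### 4.3 Lower Bounds

We keep the scale $R$ and the estimates (11), (15) and (16). Put $V=\min(\|v\|,1)$, and write $o_K(1)$ for a quantity that tends to zero as $K\to\infty$. We first show that arrivals start the cascade and seldom interrupt it.

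**Lemma 6** *Let $a_1>0$ be a sufficiently small constant. For large $K$, and then large $T$, the following hold in the first $T$ rounds.*

1. *The values of $V$ at the ends of rounds sum to $o_K(1)T$.*
2. *At least $cT$ iterations start with $c\le\|v\|\le a_1$.*
3. *$\sum_k\hat{\mathbb E}[\sigma b]\gtrsim T$.*

*Proof:* Fix $a'>0$ and an integer $J$. By (8), the proportion of rounds whose last $J$ iterations all start with $\|v\|\ge a'$ is $O_{a'}(1/J)$. By (2), a step increases $\|v\|$ only if $\Delta<0$, and then by at most $b$. Every other round therefore ends with $\|v\|$ at most $a'$ plus the last $J$ defects drawn. By (15), these defects total $J\,o_K(1)$ on average. Letting $K\to\infty$, then $J\to\infty$, then $a'\to0$ proves part 1.

For some $\sigma_0>0$, a positive fraction of the examples have $g>0$ and $\sigma\ge2\sigma_0$. They enter with $b=\ell$, so by (15) all but $o_K(1)T$ of them have received a step by round $T$. At the first such step, either $\|v\|\ge\sigma_0$ or $|\Delta|\ge\min(\sigma_0,\ell_{\min})$. Taking $a_1\le\min(\sigma_0,\ell_{\min})/2$, we have $\|v\|\ge a_1$ just before or just after it. Part 1 lets us discard the states that end a round. By (8), for a large constant $M$, at least $cT$ iterations then start with $a_1\le\|v\|\le M$.

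Since $\rho$ is even, bounded and nonzero, and $d\ge2$, there is $h\in(0,1)$ such that $\{n:h\le\langle e,n\rangle\le1-h\}$ has $\rho$-mass at least $c$ for every unit vector $e$. Choose a small $s\le ha_1/4$. When $a_1\le\|v\|\le M$, continuity of $\chi$ and (15) show that a fraction at least $c$ of the examples satisfy

$$h\|v\|\le m\le(1-h)\|v\|,\qquad s\le\sigma\le2s,\qquad b\le\ell_{\min}/2.$$

A step on such an example has $\Delta\ge\Delta_0:=\min(ha_1,\ell_{\min})/2$. It leads to a state $v'$ with

$$h\|v\|^2\le\|v\|^2-m^2\le\|v'\|^2\le\|v\|^2-\Delta_0^2.$$

Let $N_j$ count the iterations starting with $ha_1^2\le\|v\|^2\le M^2-j\Delta_0^2$, and let $N$ count those starting with $ha_1^2\le\|v\|^2\le a_1^2$. Discarding ends of rounds again,

$$N_{j+1}\ge c(N_j-N)-o_K(1)T-o(T).$$

We have $N_0\gtrsim T$, while $N_j=0$ for $j>M^2/\Delta_0^2$. Hence $N\gtrsim T$, which is part 2.

The same argument shows that at least $cT$ iterations leave an example with $\sigma\ge s$ and $b\ge\Delta_0$. By (15), all but $o_K(1)T$ of them are followed, within the first $T$ rounds, by another visit to that example. The next visit finds the example in this state, and such visits have conditional probability at most $\hat{\mathbb E}[\sigma b]/(s\Delta_0)$. This proves part 3. $\square$

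Part 3 and (9) give the dual lower bound. For the other two, take a new $q\in(1,p)$ and $F_q$ with $\mathcal T_qF_q>0$. By (10), choose $a\le\min(1,\ell_{\min})$ so that the cascade pair has $\mathbb E\Gamma(v,0)\ge c\|v\|^{1+q}$ for $\|v\|\le a$. Define

$$F(v)=\big[F_q(v)-B\|v\|^2\big]_+,\qquad\Psi(b)=\big[F_q(n)\psi_q(b,\sigma)-2B\sigma b\big]_+,$$

with $B$ so large that $F$ vanishes for $\|v\|\ge a$. Choose $a_1$ in lemma 6 so that $F>0$ on $0<\|v\|\le a_1$. Lemma 3 applies with $\Lambda\lesssim1$.

If $\Psi(b)=0$, then $\Gamma(0,b)\ge0$. If $\Psi(b)>0$, then $\Gamma(0,b)$ is at least its value for the cascade pair plus $2B\gamma$, so again $\Gamma(0,b)\ge0$. The same alternative for $F(v)$ gives

$$\mathbb E\Gamma(v,0)\ge c\|v\|^{1+q}\mathbb 1\{\|v\|\le a_1\}.$$

For $\|v\|\le a$ we apply lemma 3 and (11). For $\|v\|>a$ we use $\Gamma\ge-\Psi(b)\ge-Ab$, together with $\hat{\mathbb E}b\lesssim R$, which follows from (11). In both cases,

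$$\hat{\mathbb E}\Gamma\ge c\|v\|^{1+q}\mathbb 1\{\|v\|\le a_1\}-AR(R+V)V^{q-1}-o(1). \tag{17}$$

Sum (17) over the first $T$ rounds. By (15), the final potential is $o_K(1)T$. An arrival lowers the potential by at most $F(v)\lesssim V$, so part 1 of lemma 6 bounds these losses by $o_K(1)T$. By part 2, the first term of (17) sums to at least $cT$. For large $K$, therefore,

$$\mathrm{Av}^-\big[R(R+V)V^{q-1}\big]\gtrsim1/K.$$

Let $\mu$ be the mean of $V$ over the first $KT$ iterations, with $T$ large. By Jensen's inequality, the mean of $V^{q-1}$ is at most $\mu^{q-1}$. By Hölder's inequality and (16), the mean of $V^q$ is $O(\mu^{2-q}R^{2q-2})$. Hence

$$(\mu/R)^{q-1}+(\mu/R)^{2-q}\gtrsim\frac1{KR^{1+q}}.$$

Take the exponent in (14) close to $1/(1+p)$ and the present $q$ close to $p$. The right side is then at least an arbitrarily small negative power of $K$, while $q-1$ and $2-q$ stay away from zero. Consequently $\mathrm{Av}^-V\ge K^{-1/(1+p)-\epsilon}$ for every $\epsilon>0$ and large $K$.

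The primal lower bound follows from (4), (5) and Jensen's inequality. Finally, an iteration is useful whenever $\sigma<m$ and $b<\ell$. This has probability at least $cV-\hat{\mathbb E}b/\ell_{\min}-o(1)$. Since $1/(1+p)<1/2$, (15) makes the subtracted term negligible for small $\delta$ and $\epsilon$. This completes the proof of theorem 2. $\square$

## 5 Consequences for the Computational Cost

### 5.1 Range of the Exponent

Let $p_d$ be the number given by lemma 1 when $\rho$ is constant on the sphere of $\mathbb R^d$.

**Theorem 7** *Every $p\in(1,p_d)$ is attained by a distribution on $\mathbb R^d$ satisfying our assumption. Moreover,*

$$2-p_d\sim\frac{2\log\big(12/(12-\pi^2)\big)}{\log d}\qquad\text{as }d\to\infty.$$

*Proof:* Fix a unit vector $e$. Let $\mathcal R$ be the convex set of nonzero, even, continuous $\rho\ge0$ that vanish near the equator $e^\perp$. We first realize each $\rho\in\mathcal R$ up to a constant factor, which does not affect $p$.

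Take for $w^*$ a large multiple of $e$, so that the points $n/\langle w^*,n\rangle$, for $n$ in the support of $\rho$, lie in the open unit ball. Choose a continuous $f_1\ge0$ supported near these points whose margin density is $\rho$. The vector $\xi=\int_{\langle w^*,z\rangle<1}zf_1(z)\,dz$ satisfies $\langle w^*,\xi\rangle>0$. Add a narrow radial bump of mass $2\|\xi\|$ centered at $-\xi/(2\|\xi\|)$, and normalize. Then $\nabla L(w^*)=0$, as required.

The inner integral in $\mathcal T_qF$ is continuous in $(v,n)$. Strict signs of $\mathcal T_qF$ therefore survive small perturbations of the measure $\rho\,dn$ in the weak topology, and by lemma 1, $p$ is weakly continuous in $\rho$. The weak closure of $\mathcal R$ contains the uniform measure, so values arbitrarily close to $p_d$ occur.

The closure also contains the counting measure on an orthonormal basis and its negatives. For this measure and $F(v)=\sum_j|v_j|^q$, the integrand is $\sigma^q+\psi_q(m-\sigma,\sigma)-m^q<0$ for every $q>1$. So values arbitrarily close to $1$ occur. Convexity of $\mathcal R$ gives all intermediate values.

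For constant $\rho$, the function $\mathcal T_q1$ is constant on the sphere and continuous in $q$. By lemma 1 it vanishes at $q=p_d$. Writing $m$ for the absolute value of one coordinate of a uniform unit vector, this says

$$\tau_q\,\mathbb E\,m^{1+q}=\mathbb E\int_0^m\Big(1-(1-m^2+\sigma^2)^{q/2}\Big)d\sigma=\frac q3\,\mathbb E\,m^3+O(\mathbb E\,m^5).$$

The moments of $\sqrt d\,m$ converge to Gaussian absolute moments, uniformly for orders in $[2,5]$. Hence $d^{(2-p_d)/2}$ is bounded. It follows that $p_d\to2$, and then that $d^{(2-p_d)/2}\to2/(3\tau_2)$.

With $j=\lfloor1/\sigma\rfloor$, we have $\psi_2(1-\sigma,\sigma)=1-2j\sigma+(j^2+j-1)\sigma^2$. Writing $j=\sum_{i\le j}1$ and $j^2+j=\sum_{i\le j}2i$, we integrate term by term:

$$\tau_2=1-\zeta(2)+\tfrac23\zeta(2)-\tfrac13=\frac{12-\pi^2}{18}.\qquad\square$$

### 5.2 Comparisons

With a full gradient cache, a useful iteration in round $t$ refreshes $t$ gradients, while a useless one takes constant time. Theorem 2 gives the following long-run costs per example for average accuracy $\epsilon$, up to factors $\epsilon^{o(1)}$ as $\epsilon\to0$.

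| Accuracy criterion | Iterations $K$ | Cache refreshes |
|---|---|---|
| Dual | $\epsilon^{-1}$ | $\epsilon^{-p/(1+p)}$ |
| Primal, running classifier | $\epsilon^{-(1+p)/2}$ | $\epsilon^{-p/2}$ |

The guarantee of Usunier et al. [2010] is $O(\epsilon^{-2})$ in both columns. It covers every teacher, kernel and stream length, whereas ours concerns a fixed distribution in fixed dimension, with $T\to\infty$ before $K\to\infty$. Their experiments suggested $K\propto1/\epsilon$. In our setting this exponent is correct for the dual and never correct for the primal value of the running classifier.

Their algorithms output the average of the iterates of each round. The count of useful iterations is unaffected by this averaging, and our primal upper bound carries over by convexity. We do not claim the primal lower bound for the averaged output, which may be more accurate.

## 6 Conclusion

On independent data satisfying our assumption, an approximate incremental SVM makes $K^{p/(1+p)+o(1)}$ useful iterations per example, and the power can be any number strictly between $1/2$ and $2/3$. The same cascade exponent determines the accuracy of the running classifier. The exact rate of the averaged output, and the behavior under infinite-dimensional kernels or selective sampling, remain open.
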